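\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Optimal Length and Off Rates of Weakly Activated\\
Signaling Cascades from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider linear signaling cascades with a given gain and leak factor, whose
on rates have a given common value or a given product. Chaves, Sontag and
Dinerstein showed that the shortest output signal is produced by equal off
rates and a length given by an explicit step function. We derive their theorem
from one summation of the inequality $t\geq1+\ln t$, followed by a comparison
of two numbers. The argument finds all optimal cascades, including those at
the jumps of the step function, where two lengths tie.
\end{abstract}

\section{Introduction}

A cell often relays a stimulus through a chain of kinases, each of which
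activates the next. Additional steps can supply amplification, but each step
also spreads the signal in time. Heinrich, Neel and Rapoport~\cite{hnr} studied
this tradeoff, in particular for \emph{weakly activated} cascades, in which
only a small fraction of each kinase is active (see also~\cite{bdb,locasale}).
In this regime the active concentrations obey
\begin{equation}\label{eq-model}
  \frac{dX_i}{dt}=\alpha_iX_{i-1}-\beta_iX_i,\qquad i=1,\ldots,n.
\end{equation}
Here $X_0=R$ is the input, the integer $n\geq1$ is the length, and
$\alpha_i>0$ and $\beta_i>0$ are the on and off rates.

Chaves, Sontag and Dinerstein~\cite[Theorem~1]{csd} found the off rates and the
length that minimize signal duration at a fixed gain, under prescribed on
rates. Their result motivates the reduced models of~\cite{bdb}. The underlying
optimization is also familiar in electronics. Elmore~\cite{elmore} applied
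moment-based measures of delay and rise time to multistage amplifiers. In the
design of gate chains one uses equal stages and chooses their number by
comparing consecutive lengths~\cite{ssh}.

The usual argument first equalizes the stages, and then studies the resulting
cost as a function of the length. We show that one estimate does both jobs. It
adapts P\'olya's proof of the arithmetic--geometric mean inequality, which
applies $e^u\geq1+u$ to suitably normalized terms
(see~\cite[Chapter~2]{steele}). The change is to normalize by the stages of a
competing cascade, whose length may be different.

Sections~\ref{sec-gain} and~\ref{sec-duration} recall the quantities to be
optimized. Section~\ref{sec-design} contains the theorem and its complete
proof, and Section~\ref{sec-compare} compares this proof with the existing
arguments.

\section{Transfer function and internal gain}\label{sec-gain}

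As in~\cite{csd}, fix a leak factor $\ell>0$ and let the output $Y$ solve
$dY/dt=X_n-\ell Y$. For a system initially at rest, Laplace transformation
of~\eqref{eq-model} gives $\hat Y=\hat G\hat R$, where
\[
  \hat G(s)=\frac1{s+\ell}\prod_{i=1}^n\frac{\alpha_i}{s+\beta_i}.
\]
The \emph{internal gain} $K$ is the supremum of $|\hat G|$ on the imaginary
axis. Every factor has its largest modulus on that axis at $s=0$, so
\begin{equation}\label{eq-gain}
  K\ell=\frac{\alpha_1\cdots\alpha_n}{\beta_1\cdots\beta_n}.
\end{equation}

\section{Signal duration and signal amplitude}\label{sec-duration}

The \emph{duration} $\sigma$ and the \emph{amplitude} $\mathcal A$ are defined
in~\cite{csd} by $\sigma^2=(\ln\hat Y)''(0)$ and
$\mathcal A=K\|R\|_2/\sigma$. Writing $q(R)=(\ln\hat R)''(0)$, we get
\[
  \sigma^2=\frac1{\ell^2}+\sigma_0+q(R),\qquad\text{where}\qquad
  \sigma_0=\sum_{i=1}^n\frac1{\beta_i^2}.
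\]
Fix $K$, $\ell$ and any input for which $\sigma$ and $\mathcal A$ are finite
and positive. Then $\sigma$ strictly increases with $\sigma_0$, and
$\mathcal A$ strictly decreases. Shortest duration and largest amplitude
therefore both mean smallest $\sigma_0$. The input plays no further role.

\section{Optimization of the cascade design}\label{sec-design}

There are two problems to solve, each for fixed $K$ and $\ell$:
\begin{itemize}
\item[(P1)] Given $n=N$ and $\alpha_1,\ldots,\alpha_N$, minimize $\sigma_0$
subject to~\eqref{eq-gain}.
\item[(P2)] Minimize $\sigma_0$ over cascades of all lengths, subject
to~\eqref{eq-gain} and to either (a) $\alpha_i=\alpha$ for all $i$, or
(b) $\alpha_1\cdots\alpha_n=\alpha_P$, where $\alpha>0$ or $\alpha_P>0$ is
given.
\end{itemize}
Both ask for the least sum of positive numbers with a given product $e^M$.
The following lemma shows that $k$ equal factors are at least as good as $n$
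arbitrary ones, whenever $k$ lies between $n$ and $M$.

\begin{lemma}\label{lm-key}
Let $x_1,\ldots,x_n>0$ have product $e^M$, and let $k>0$ satisfy
$(n-k)(k-M)\geq0$. Then
\[
  x_1+\cdots+x_n\geq k\,e^{M/k},
\]
with equality if and only if $n=k$ and every $x_i$ equals $e^{M/k}$.
\end{lemma}

\begin{proof}
For $t>0$ we have $t\geq1+\ln t$, with equality only at $t=1$. Summing over the
$n$ values $t=x_ie^{-M/k}$ gives
\begin{equation}\label{eq-key}
  e^{-M/k}\sum_{i=1}^nx_i\ \geq\ n+M-\frac{nM}{k}
  \ =\ k+\frac{(n-k)(k-M)}{k}\ \geq\ k.
\end{equation}
Equality forces $x_i=e^{M/k}$ for all $i$. The left side is then $n$, so
$n=k$. The converse is immediate.
\end{proof}

To state the theorem we need the step function $\Psi$ of~\cite{csd}. For
integers $m\geq1$ let
\[
  f(m)=m(m+1)\ln\Bigl(1+\frac1m\Bigr)-m.
\]
Write a real number $M$ as $m+\delta$, with $m=\lfloor M\rfloor$, and set
\[
  \Psi(M)=\begin{cases}
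    1,   & M\leq1,\\
    m,   & M>1\text{ and }\delta\leq f(m),\\
    m+1, & M>1\text{ and }\delta>f(m).
  \end{cases}
\]
Call $M$ a \emph{jump point} if $M>1$ and $\delta=f(m)$.

\begin{theorem}\label{th-main}
Fix $K>0$ and $\ell>0$.
\begin{itemize}
\item[1.] Problem {\rm(P1)} has the unique solution
\[
  \beta_1=\cdots=\beta_N=
  \Bigl(\frac{\alpha_1\cdots\alpha_N}{K\ell}\Bigr)^{1/N}.
\]
\item[2.] The minimum in {\rm(P2)} is attained. Put
\begin{align*}
  \text{in case {\rm(a)}:}\quad M&=2\ln(K\ell), &
     \beta(n)&=\alpha\Bigl(\frac1{K\ell}\Bigr)^{1/n};\\
  \text{in case {\rm(b)}:}\quad M&=2\ln\frac{K\ell}{\alpha_P}, &
     \beta(n)&=\Bigl(\frac{\alpha_P}{K\ell}\Bigr)^{1/n}.
\end{align*}
If $M$ is not a jump point, a cascade satisfying the constraints is optimal if
and only if
\[
  n=\Psi(M)\qquad\text{and}\qquad\beta_1=\cdots=\beta_n=\beta(n).
\]
At a jump point the same holds with $n\in\{\Psi(M),\Psi(M)+1\}$.
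\end{itemize}
\end{theorem}

This is Theorem~1 of~\cite{csd}, together with existence and the converse
implication. Two differences in wording should be explained before the proof.

First, the set of optimal cascades is formally defined in~\cite{csd} by
minimizing over all cascades of gain $K$. Without a restriction on the on rates
that set is empty, because doubling every $\alpha_i$ and $\beta_i$ preserves
$K$ and divides $\sigma_0$ by four. The restrictions in (P1) and (P2) are the
ones that the discussion and proof in~\cite{csd} impose.

Second, the statement in~\cite{csd} names only the length $\Psi(M)$. That
length is always optimal, but at a jump point it is not the only one. For
example, take $\alpha=1$ and $K\ell=2$, so that $M=2\ln2=1+f(1)$. One step with
off rate $1/2$ and two steps with off rates $1/\sqrt2$ both give $\sigma_0=4$.

\subsection{Problem (P1): proof of part 1}

Put $x_i=1/\beta_i^2$. Then $\sigma_0=\sum x_i$, and~\eqref{eq-gain} fixes the
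product of the $x_i$. By Lemma~\ref{lm-key} with $k=n=N$, the sum is least
exactly when the $x_i$ are equal. The common off rate is read
from~\eqref{eq-gain}. \qed

\subsection{Problem (P2): proof of part 2}

Put $x_i=(c/\beta_i)^2$, with $c=\alpha$ in case (a) and $c=1$ in case (b). The
problem becomes that of minimizing $c^2\sigma_0=\sum x_i$ over all positive
tuples, of any length, with product $e^M$. Let $E_k$ be the tuple of $k$ copies
of $e^{M/k}$. It has the required product, and it corresponds to $k$ off rates
equal to $ce^{-M/(2k)}=\beta(k)$.

If $M\leq1$, Lemma~\ref{lm-key} applies to every tuple with $k=1$, so $E_1$ is
the unique minimizer.

If $M=m+\delta>1$, the lemma applies with $k=m$ when $n\leq m$, and with
$k=m+1$ when $n\geq m+1$. Hence every tuple other than $E_m$ and $E_{m+1}$ has
a strictly larger sum than one of these two. Their own sums satisfy
\begin{equation}\label{eq-two}
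  \ln\frac{(m+1)\,e^{M/(m+1)}}{m\,e^{M/m}}
  =\ln\Bigl(1+\frac1m\Bigr)-\frac{m+\delta}{m(m+1)}
  =\frac{f(m)-\delta}{m(m+1)}.
\end{equation}
So the minimizers are $E_m$ alone if $\delta<f(m)$, $E_{m+1}$ alone if
$\delta>f(m)$, and both if $\delta=f(m)$. \qed

\section{Comparison with other proofs}\label{sec-compare}

The proof in~\cite{csd}, which is the only published proof of the theorem that
we know, has three stages.
\begin{itemize}
\item[1.] The off rates are shown to be equal by eliminating one variable,
confining the others to a compact box, excluding its boundary, and solving the
critical point equations (Appendix~B there).
\item[2.] The length is treated as a real variable, and the sign of the
derivative of $\ln n+M/n$ leaves two integer candidates (Appendix~C).
\item[3.] The candidates are compared, with an appeal to positivity and
monotonicity of $f$ (Appendices~C and~A).
\end{itemize}
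Identity~\eqref{eq-two} is the computation of stage~3. We use no property of
$f$ beyond its definition.

There is also a routine shortening, in the style of the circuit design
literature, which quotes the arithmetic--geometric mean inequality for stage~1.
That inequality compares only cascades of the same length. One must still
exclude all but two lengths, either as in stage~2 or by finding the signs of
the consecutive differences of $ne^{M/n}$.

In the present proof, line~\eqref{eq-key} replaces stages~1 and~2 together,
and it does not assume the mean inequality. Its case $k=n$ is a P\'olya-type
proof of that inequality, and leaving $k$ free costs only the factorization in
the middle of the line. The separate study of the length thus disappears, and
part~2 of the theorem no longer depends on part~1.

The other extreme, $k=M>0$, is classical as well. It amounts to summing
$x\geq e\ln x$, the inequality that solves Steiner's problem on the maximum of
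$x^{1/x}$~\cite{dorrie}. Our contribution is only the observation that the
intermediate values of $k$ reduce the integer problem directly to two
candidates.

\section{Conclusions}

With the gain and leak factor fixed, and the on rates prescribed as in (P2),
any cascade can be compared in one step with a cascade of equal off rates whose
length lies between its own length and $M$. Keeping the length shows that the
off rates should be equal. Moving it toward $M$ leaves at most two candidates,
and $\Psi(M)$ selects the better one, or the shorter one when they tie. The
only analytic inequality needed is $t\geq1+\ln t$.

\end{document}
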